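# Kernel-Based Self-Concordant Barriers With Parameter O(n) for Sandwiched Rényi and Related Two-Matrix Trace Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** For every order $\alpha\ge2$, we construct a self-concordant barrier with parameter $9n+2$ for the epigraph of the sandwiched Rényi trace function of two $n\times n$ positive definite matrices. It is evaluated by eigenvalue decompositions and monotone scalar equations. This supplies the barrier that He, Saunderson and Fawzi left open for $\alpha>2$. The construction also covers the hyperbolic barrier term of Touil and Chikouche, as a function of the primal-dual pair. We then treat $\mathrm{tr}(Y^{q/2}K^*X^pKY^{q/2})^s$, with $K$ invertible, in all three ranges of joint concavity or convexity. Its hypograph or epigraph has a barrier with parameter at most $20n+4$, which is explicit once at most four auxiliary matrices and one scalar are added. No parameter below $n$ is possible, so this answers a question of Fawzi and Saunderson up to an absolute factor.

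**Keywords** Interior Point Methods; Kernel Function; Self-concordant Barrier; Trace Functions; Quantum Rényi Divergence

**2000 MR Subject Classification** 90C25; 90C51; 47A63

## 1 Introduction

Interior point methods (IPMs) solve semidefinite programming (SDP) problems in $\mathcal O(\sqrt n\log\frac n\varepsilon)$ iterations, although the matrix variable has about $n^2$ entries. The reason is that $-\log\det$ is a self-concordant barrier with parameter $n$ [16]. A nonlinear matrix constraint can be treated at the same rate if it has a computable barrier with parameter $\mathcal O(n)$. The universal barrier guarantees only $\mathcal O(n^2)$ and is expensive to evaluate.

Kernel functions [1] are a systematic source of other matrix barriers. Touil and Chikouche [19] used a kernel $\psi$ with the barrier term $\coth t$ and obtained an $\mathcal O(n^{3/4}\log\frac n\varepsilon)$ large-update bound for SDP. Their proximity $\mathrm{tr}\,\psi(V)$ depends on two noncommuting matrices, since $V^2$ is similar to $XS/\mu$. Their analysis avoids this joint dependence: exponential convexity bounds the proximity by a sum of two one-matrix functions. We ask whether such functions of a pair can themselves be given self-concordant barriers.

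The most important instances come from quantum information. For positive definite $X,Y$ and invertible $K$, let

$$T_{p,q,s}(X,Y)=\mathrm{tr}\,(Y^{q/2}K^*X^pKY^{q/2})^s .$$

By symmetry we may take $p\ge q$ and $s>0$. A long line of work, completed by Zhang [21], gives joint concavity in the first of the following ranges and joint convexity in the other two:

- **(I)** $0\le q\le p\le1$ and $s(p+q)\le1$;
- **(II)** $-1\le q\le p\le0$;
- **(III)** $1\le p\le2$, $-1\le q\le0$ and $s(p+q)\ge1$.

No other exponents have either property for all $n$ and $K$ (see [3]). These ranges contain the trace functions of all $\alpha$-$z$ Rényi divergences that satisfy data processing [21]. A central example is the sandwiched Rényi function

$$Q_\alpha(X,Y)=\mathrm{tr}\big(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .$$

Barriers for trace functions of one matrix were obtained in [5, 9, 17]. Fawzi and Saunderson [8] found optimal barriers for $T_{p,1-p,1}$ and asked for efficiently computable optimal barriers for the full range of exponents. The closest work to ours is that of He, Saunderson and Fawzi [12]. They proved that the logarithmic barrier is self-concordant for functions that are operator convex along lines, and so treated $Q_\alpha$ for $\frac12\le\alpha\le2$. Their method also applies to range (I). For $\alpha>2$ operator convexity fails, and they knew of no efficiently computable barrier.

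In this paper we propose, for $\alpha\ge2$, $r=1-\frac1\alpha$ and $u=\frac1r$, the function

$$B(X,Y,\tau)=\max_{A\succ0,\ \sigma>0}\Big\{\langle A,X\rangle-\sigma\tau-\frac{\sigma^{1-u}}{u}\mathrm{tr}(AY^r)^u+2\log\det A+2\log\sigma\Big\}-6\log\det Y-\log\det X. \tag{1.1}$$

For fixed $\sigma$ and $Y$, the terms that are nonlinear in $A$ equal $-2\,\mathrm{tr}\,\psi_u(V^2)$ plus a constant. Here $\psi_u(t)=\frac{t^u-1}{u}-\log t$ is the kernel function of [6], $V^2$ is similar to $AY^r/\mu$, and $\mu^u=2\sigma^{u-1}$. Thus $B$ is built from the Legendre transform of a kernel proximity.

We prove that $B$ is a barrier with parameter $9n+2$ for the set $Q_\alpha(X,Y)<\alpha\tau$. Combining it with a weighted form of exponential convexity, we cover all of (I)–(III) with parameter at most $20n+4$, uniformly in $p,q,s$ and $K$. In this generality the explicit barrier uses auxiliary variables. The parameter is optimal up to an absolute factor, but we do not determine its exact optimal value.

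The variational formula behind (1.1) is due to Frank and Lieb [10], and self-concordance of convex-concave functions is due to Nemirovski [14]. The new step concerns one mixed third derivative, which has to be bounded in terms of a degenerate Hessian. We derive this bound from the sign of that Hessian and a one-sided fourth-order estimate, in the manner of Glaeser's inequality [11].

Section 2 collects the tools. Section 3 analyzes the new barrier, and Section 4 extends it to the whole family. Section 5 gives the algorithm and its complexity. Section 6 shows that the logarithmic barrier cannot yield these results, and Section 7 concludes.

We use the following notation. $\mathbb H^n$ is the space of Hermitian $n\times n$ matrices with $\langle A,B\rangle=\mathrm{tr}(AB)$, and $\mathbb H^n_{++}$ is its positive definite cone. Barriers for real symmetric matrices follow by restriction. For $A,B\succ0$ we write $\mathrm{tr}f(AB)=\sum_if(\lambda_i(AB))$, and $\mathrm{tr}(AB)^s$ is the case $f(t)=t^s$. The Schatten norms are $\|\cdot\|_p$, and $\|H\|_X=\|X^{-1/2}HX^{-1/2}\|_2$. Dotted letters denote directions, and subscripts such as $g_{aY}$ denote partial differentials.

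## 2 Preliminaries

### 2.1 Matrices and Trace Functions

The following facts can be found in [2]. The ordered eigenvalues of $AB$ are nondecreasing in each of $A,B\succ0$. For $0<\gamma<1$ there is $c_\gamma>0$ such that

$$t^{-\gamma}=c_\gamma\int_0^\infty\frac{\xi^{-\gamma}}{t+\xi}\,d\xi,\qquad t^{\gamma}=c_\gamma\int_0^\infty\Big(1-\frac{\xi}{t+\xi}\Big)\xi^{\gamma-1}d\xi. \tag{2.1}$$

Suppose that $\omega''(t)=\int(t+\xi)^{-2}dm(\xi)$ for a positive measure $m$ on $[0,\infty)$. Then the Daleckii–Krein formula gives, for $M\succ0$,

$$\frac{d^2}{dt^2}\mathrm{tr}\,\omega(M+t\dot M)\Big|_{t=0}=\int\mathrm{tr}\big[((M+\xi I)^{-1}\dot M)^2\big]\,dm(\xi). \tag{2.2}$$

**Lemma 2.1.** *Let $Y\succ0$, $-yY\preceq\dot Y\preceq yY$, $\xi\ge0$ and $P(t)=(Y+t\dot Y+\xi I)^{-1}$. Then, at $t=0$,*

$$\pm P'\preceq yP,\qquad 0\preceq P''\preceq2y^2P,\qquad\pm P'''\preceq3yP''.$$

*Proof.* We have $P^{(k)}=(-1)^kk!\,P^{1/2}E^kP^{1/2}$, where $E=P^{1/2}\dot YP^{1/2}$ and $\|E\|_\infty\le y$. □

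The next lemma uses the method of Epstein [7] and Hiai [13], as applied to barriers in [12]. We include a proof for the exponents that we need.

**Lemma 2.2.** *Let $p,q\in[0,1]$, $s>0$ and $s(p+q)\le1$. Let $X,Y\succ0$, $X\pm\dot X\succeq0$ and $Y\pm\dot Y\succeq0$. Then $\varphi(t)=T_{p,q,s}(X+t\dot X,Y+t\dot Y)$ satisfies*

$$|\varphi'''(0)|\le-3\varphi''(0).$$

*Proof.* We may assume $p+q>0$. Suppose that a matrix $M$ has $\mathrm{Im}\,M\succ0$ and that $0<p\le1$. By (2.1), $\mathrm{Im}\,M^p\succ0$. The same fact for $-M^*$ gives $\mathrm{Im}(e^{-ip\pi}M^p)\prec0$. Hence $\arg(v^*M^pv)\in(0,p\pi)$ for all $v\ne0$. For $p=0$ this argument is $0$.

For $\mathrm{Im}\,z>0$ put $M_1=K^*(zX+\dot X)^pK$ and $M_2=(zY+\dot Y)^q$. If $M_1M_2v=\lambda v$ and $w=M_2v$, then

$$w^*M_1w=\lambda\,\overline{v^*M_2v}.$$

So $\lambda$ has the argument $\arg(w^*M_1w)+\arg(v^*M_2v)\in(0,(p+q)\pi)$. Define $\lambda^s$ by the branch with arguments in $(0,2\pi)$. Then

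$$\chi(z)=z^{1-s(p+q)}\,\mathrm{tr}\,(M_1M_2)^s$$

is holomorphic and maps the upper half-plane into itself.

As $z$ approaches a point of $(1,\infty)$, both arguments above tend to $0$. Thus $\chi(z)=z\varphi(1/z)$ near that interval. Since $\varphi$ is real analytic on $(-1,1)$, the identity theorem shows that this formula continues $\chi$ across $\mathbb R\setminus[-1,1]$, with real values. Nevanlinna's representation therefore reads

$$\chi(z)=c_0z+c_1+\int_{[-1,1]}\frac{dm(\xi)}{\xi-z}$$

with a finite positive measure $m$. Comparing expansions at infinity gives $\varphi''(0)=-2\int dm$ and $\varphi'''(0)=-6\int\xi\,dm$. □

### 2.2 Self-concordant Barriers

**Definition 2.3** [16]**.** *A $\nu$-barrier for an open convex set $\mathcal E$ is a smooth convex function $F$ on $\mathcal E$ that tends to $+\infty$ at every boundary point and satisfies, for all directions $d$,*

$$|D^3F[d,d,d]|\le2\big(D^2F[d,d]\big)^{3/2},\qquad (DF[d])^2\le\nu\,D^2F[d,d].$$

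Affine substitutions preserve this property, and parameters add when barriers are added. The Hessian is positive definite if $\mathcal E$ contains no line.

**Lemma 2.4.** *Let $\Phi(w,v)$ and $v(w)$ be smooth, with $\Phi_v(w,v(w))=0$. Put $d=(\dot w,Dv[\dot w])$. Then $D^2\Phi[d,(0,\cdot)]=0$. Moreover, the first three derivatives of $\Phi(w,v(w))$ along $\dot w$ are $D\Phi[d]$, $D^2\Phi[d,d]$ and $D^3\Phi[d,d,d]$.*

*Proof.* Differentiating $\Phi_v=0$ gives the first claim. Now differentiate along $w+t\dot w$ three times in succession. The derivative of $d$ has the form $(0,\cdot)$, so it contributes nothing at the second or third step. □

**Definition 2.5.** *A $\nu$-representation of $\mathcal E$ is an open convex set of pairs $(w,v)$, equipped with a $\nu$-barrier $F$, whose projection on $w$ is $\mathcal E$ and whose fibres are bounded.*

An IPM can work directly with $F$. The auxiliary variables $v$ can also be eliminated, by the following known fact (see [4]).

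**Lemma 2.6.** *In a $\nu$-representation, the part lying over any bounded set is bounded, and $\min_vF(w,v)$ is a $\nu$-barrier for $\mathcal E$.*

*Proof.* The first claim holds because there is no nonzero recession direction of the form $(0,v)$. It implies that the minimum tends to $+\infty$ at the boundary of $\mathcal E$. On each fibre the minimizer exists and $F_{vv}\succ0$, so the minimizer depends smoothly on $w$. Lemma 2.4 then transfers both inequalities of Definition 2.3. □

**Proposition 2.7** [8, 12]**.** *The following are barriers on the sets where the arguments of their logarithms are positive, or positive definite.*

(i) *$-\log(\tau-Q_\alpha(X,Y))-\log\det X-\log\det Y$ for $1\le\alpha\le2$, with parameter $2n+1$.*

(ii) *$-\log\det(Y^\gamma-W)-\log\det Y$ for $0\le\gamma\le1$, with parameter $2n$.*

(iii) *$-\log(T_{p,q,s}(X,Y)-\tau)-\log\det X-\log\det Y$ in range* (I)*, with parameter $2n+1$.*

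*Proof.* Item (i) is [12, Theorem 1.2]. For the others we use the compatibility theorem in the form [12, Lemma 2.4]. It concerns a smooth concave map $\Theta:(\mathbb H^n_{++})^k\to\mathbb H^l$ such that $D^3\Theta[d,d,d]\preceq-3D^2\Theta[d,d]$ at $w$ whenever $w\pm d\succeq0$. It states that $-\log\det(\Theta(w)-W)-\sum_j\log\det w_j$ is an $(l+kn)$-barrier. The hypothesis follows from (2.1) and Lemma 2.1 for (ii), and from Lemma 2.2 for (iii). □

## 3 The New Barrier Function and Its Properties

**Definition 3.1.** *A pair $(f,r)$, with $f:(0,\infty)\to\mathbb R$ differentiable, is admissible in either of the following cases.*

(a) *$f(z)=z^\alpha/\alpha$ with $\alpha\ge2$, and $0\le r\le1-\frac1\alpha$. We put $\kappa=1$.*

(b) *$r=-1$, and $-1/f'$ is an increasing bijection of $(0,\infty)$ whose inverse $\zeta$ is operator monotone. We put $\kappa=-1$.*

**Example 3.2.** Case (b) contains $f(z)=z^{-s}$ for every $s>0$. It also contains the hyperbolic term $f(z)=\coth\sqrt z$. Indeed, Euler's product gives

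$$-\frac1{f'(z)}=2\sqrt z\,\sinh^2\!\sqrt z=2z^{3/2}\prod_{k\ge1}\Big(1+\frac z{k^2\pi^2}\Big)^2 .$$

By a theorem of Uchiyama [20], a finite product $z^{\gamma_0}\prod_k(z+a_k)^{\gamma_k}$ with $\gamma_0\ge1$ and $a_k,\gamma_k>0$ has an operator monotone inverse on $(0,\infty)$. This property passes to the limit.

Fix an admissible pair, and let

$$\omega(t)=\max_{z>0}\{\kappa tz-f(z)\},\qquad t>0.$$

Then $\omega$ is analytic and strictly convex. Also $f(z)=\max_{t>0}\{\kappa tz-\omega(t)\}$, and this maximum is attained where $\omega'(t)=\kappa z$.

In case (a), $\omega(t)=t^u/u$ with $u=\frac\alpha{\alpha-1}\in(1,2]$ and $ru\le1$. In case (b), Loewner's theorem gives $\zeta(t)=\int\frac{t}{1+\xi t}\,dm(\xi)$ with a positive measure $m$ on $[0,\infty)$, and $\omega'(t)=-\zeta(1/t)$. In both cases, except when $\alpha=2$,

$$\omega''(t)=\int\frac{dm(\xi)}{(t+\xi)^2}. \tag{3.1}$$

In case (a), $dm$ is a positive multiple of $\xi^{u-1}d\xi$.

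### 3.1 Properties of $g(a,Y)$

For $a=(A,\sigma)$ with $A\succ0$, $\sigma>0$, and for $Y\succ0$, define

$$g(a,Y)=\sigma\,\mathrm{tr}\,\omega(AY^r/\sigma).$$

This function is homogeneous of degree one in $a$. Fix directions $\dot a=(\dot A,\dot\sigma)$ and $\dot Y$. In this subsection all partial differentials are evaluated on these directions. Put

$$x=\big(\|\dot A\|_A^2+(\dot\sigma/\sigma)^2\big)^{1/2},\qquad y=\|\dot Y\|_Y,\qquad G=g_{aa},\qquad J=-g_{YY}.$$

**Lemma 3.3.** *We have $J\ge0$ and $|g_{YYY}|\le3yJ$.*

*Proof.* In case (a), $g$ is a positive multiple of $T_{0,r,u}(I,Y)$ with $K=A^{1/2}$. Apply Lemma 2.2 after scaling $\dot Y$.

In case (b), $g=\sigma\,\mathrm{tr}\,\omega(L^{-1})$, where $L=\sigma A^{-1/2}YA^{-1/2}$ is linear in $Y$ and $\|\dot L\|_L=y$. Moreover,

$$\frac d{dt}\,\omega(1/t)=\frac{\zeta(t)}{t^2}=\int\!\!\int_0^{1/\xi}\frac{dv}{(t+v)^2}\,dm(\xi).$$

So the $Y$-derivatives of $g$ are positive mixtures of those of $-\mathrm{tr}(L+vI)^{-1}$, and Lemma 2.1 applies. □

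**Lemma 3.4.** *We have $G\ge0$ and*

(i) $|g_{aaa}|\le3xG$;

(ii) $|g_{aaY}|\le2yG$;

(iii) $-g_{aaYY}\le4y^2G$.

*Proof.* The case $\alpha=2$ follows by letting $\alpha\downarrow2$, so assume (3.1). Put

$$S=Y^{-r},\qquad C=\dot A-\frac{\dot\sigma}\sigma A,\qquad N=(A+\xi\sigma S)^{-1},\qquad \hat C=N^{1/2}CN^{1/2}.$$

Along $a+t\dot a$, the matrix $M=Y^{r/2}AY^{r/2}/\sigma$ satisfies $M'=Y^{r/2}CY^{r/2}/\sigma$ and $\sigma M''=-2\dot\sigma M'$. Hence the terms containing $\omega'$ cancel in $(\sigma\,\mathrm{tr}\,\omega(M))''$, and (2.2) gives

$$G=\sigma\int\mathrm{tr}(NCNC)\,dm(\xi)=\sigma\int\mathrm{tr}\,\hat C^2\,dm(\xi)\ge0. \tag{3.2}$$

The derivatives of the integrand computed below are locally bounded by a fixed multiple of the integrand. We may therefore differentiate under the integral.

For (i), along $a+t\dot a$ we have $C'=-(\dot\sigma/\sigma)C$ and $N'=-N^{1/2}E_0N^{1/2}$, where

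$$E_0=N^{1/2}(\dot A+\xi\dot\sigma S)N^{1/2},\qquad\|E_0\|_\infty\le x .$$

Therefore

$$g_{aaa}=-\frac{\dot\sigma}{\sigma}G-2\sigma\int\mathrm{tr}(E_0\hat C^2)\,dm(\xi),$$

which proves (i).

For (ii) and (iii), differentiate along $Y+t\dot Y$. We have $\pm S'\preceq yS$ and $0\preceq S''\preceq2y^2S$. This is immediate for $r\in\{0,-1\}$, and it follows from (2.1) and Lemma 2.1 for $0<r<1$. Since $\xi\sigma S\preceq N^{-1}$, the matrices

$$E_1=\xi\sigma N^{1/2}S'N^{1/2},\qquad E_2=\xi\sigma N^{1/2}S''N^{1/2}$$

satisfy $\|E_1\|_\infty\le y$ and $0\preceq E_2\preceq2y^2I$. Furthermore,

$$N'=-N^{1/2}E_1N^{1/2},\qquad N''=N^{1/2}(2E_1^2-E_2)N^{1/2}.$$

The first derivative of $\mathrm{tr}(NCNC)$ is thus $-2\,\mathrm{tr}(E_1\hat C^2)$, which gives (ii). Its second derivative is

$$4\,\mathrm{tr}(E_1^2\hat C^2)+2\,\mathrm{tr}(E_1\hat CE_1\hat C)-2\,\mathrm{tr}(E_2\hat C^2).$$

By the Cauchy–Schwarz inequality, $|\mathrm{tr}(E_1\hat CE_1\hat C)|\le\mathrm{tr}(E_1^2\hat C^2)$. So this expression is at least $-4y^2\,\mathrm{tr}\,\hat C^2$, which gives (iii). □

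It remains to estimate $g_{aYY}$. We use no formula for $J$, only the fact that it is nonnegative at every $a$.

**Lemma 3.5.** *We have $|g_{aYY}|\le(x+2y)J+yG$. Consequently, for $d=(\dot a,\dot Y)$,*

$$|D^3g[d,d,d]|\le3(x+3y)(G+J). \tag{3.3}$$

*Proof.* The first claim is trivial if $y=0$, so let $y>0$. For $|t|x<1$, denote by $G(t)$ and $J(t)$ the values at $(a+t\dot a,Y)$. At that point the local norm of $\dot a$ is at most $x/(1-|t|x)$. Integrating Lemma 3.4(i) gives $G(t)\le G(1-|t|x)^{-3}$. Lemma 3.4(iii) then yields

$$J''(t)\le\frac{4y^2G}{(1-|t|x)^3}.$$

We integrate twice and use $J(\pm t)\ge0$. For $t>0$ with $tx<1$, this gives

$$0\le J-t\,|J'(0)|+\frac{2y^2G\,t^2}{1-tx}.$$

Since $J'(0)=-g_{aYY}$, the choice $t=1/(x+2y)$ proves the first claim.

Finally, $D^3g[d,d,d]=g_{aaa}+3g_{aaY}+3g_{aYY}+g_{YYY}$. Its absolute value is at most

$$3xG+6yG+3(x+2y)J+3yG+3yJ=3(x+3y)(G+J).\qquad\square$$

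### 3.2 Properties of $B(X,Y,\tau)$

Define

$$h(a,Y)=g(a,Y)-2\log\det A-2\log\sigma+6\log\det Y,$$

$$B(X,Y,\tau)=\max_{A\succ0,\ \sigma>0}\big\{\kappa\langle A,X\rangle-\sigma\tau-h(a,Y)\big\}-\log\det X. \tag{3.4}$$

In case (a) with $r=1-\frac1\alpha$, this is (1.1).

**Theorem 3.6.** *For every admissible pair $(f,r)$, the function $B$ is a $(9n+2)$-barrier for*

$$\mathcal E=\{(X,Y,\tau):\ X,Y\succ0,\ \ \mathrm{tr}f(XY^{-r})<\tau\}.$$

*In particular, the epigraph of $Q_\alpha$ has a $(9n+2)$-barrier for every $\alpha\ge2$.*

*Proof.* Denote the maximum in (3.4) by $B_0$.

*The maximizer.* Let $z_1,\dots,z_n$ be the eigenvalues of $Z=Y^{-r/2}XY^{-r/2}$. After the substitution $A=\sigma Y^{-r/2}MY^{-r/2}$, the expression being maximized is

$$\sigma\big(\kappa\langle M,Z\rangle-\mathrm{tr}\,\omega(M)-\tau\big)+2\log\det M+2(n+1)\log\sigma-(2r+6)\log\det Y. \tag{3.5}$$

Take $M$ with the eigenvectors of $Z$ and with eigenvalues $t_i>0$. Then $(M,\sigma)$ is stationary exactly when

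$$\omega'(t_i)-\frac2{\sigma t_i}=\kappa z_i\quad(1\le i\le n),\qquad\sum_{i=1}^n\big(t_i\omega'(t_i)-\omega(t_i)\big)+\frac2\sigma=\tau. \tag{3.6}$$

For fixed $\sigma$, the left side of the $i$-th equation increases in $t_i$ from $-\infty$. Its limit is $+\infty$ in case (a) and $0$ in case (b). So it has a unique root $t_i(\sigma)$. As $\sigma\to\infty$, this root decreases to the solution $t_i^\infty$ of $\omega'(t)=\kappa z_i$.

The function $t\omega'(t)-\omega(t)$ is increasing and equals $f(z_i)$ at $t_i^\infty$. Hence the left side of the last equation decreases from $+\infty$ to $\sum_if(z_i)$. Thus (3.6) is solvable at every point of $\mathcal E$. Since $h_{aa}\succ0$, its solution gives the unique maximizer $a$, which is smooth by the implicit function theorem.

*The domain.* The same stationarity argument, without the logarithms, gives

$$\mathrm{tr}f(XY^{-r})=\max_{A\succ0}\{\kappa\langle A,X\rangle-g((A,1),Y)\}.$$

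So $\mathcal E$ is convex, by Lemma 3.3.

The function $g((I,1),Y)$ is bounded above for bounded $Y$. This is clear in case (a), and in case (b) it holds because $\omega(1/t)$ is increasing. Inserting $a=(I,1)$ in (3.4) therefore shows that $B\to\infty$ at boundary points where $X$ or $Y$ is singular.

At any other boundary point, $\tau=\sum_if(z_i)$. Insert in (3.5) the matrix $M$ with eigenvalues $t_i^\infty$ associated with that point. The lower limit of $B$ is then at least $2(n+1)\log\sigma$ plus a constant, for every $\sigma$. So it is $+\infty$.

*Self-concordance.* Fix a direction $(\dot X,\dot Y,\dot\tau)$. Let $\dot a$ be the derivative of the maximizer, and put $d=(\dot a,\dot Y)$. By Lemma 2.4, for every $\tilde a=(\tilde A,\tilde\sigma)$,

$$\kappa\langle\tilde A,\dot X\rangle-\tilde\sigma\dot\tau=h_{aa}[\dot a,\tilde a]+h_{aY}[\tilde a,\dot Y]. \tag{3.7}$$

Put $R^2=2x^2+6y^2$. Lemma 2.4 and (3.7) with $\tilde a=\dot a$ give

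$$B_0''=h_{aa}[\dot a,\dot a]-h_{YY}[\dot Y,\dot Y]=G+J+R^2,\qquad B_0'''=-D^3h[d,d,d]. \tag{3.8}$$

We have $x+3y\le\sqrt2R$ and $4x^3+12y^3\le\sqrt2R^3$. Hence, by (3.3),

$$|B_0'''|\le3(x+3y)(G+J)+4x^3+12y^3\le\sqrt2\,\big(3RB_0''-2R^3\big)\le2(B_0'')^{3/2}.$$

The last inequality follows by maximizing over $R\ge0$, the maximum being at $R^2=B_0''/2$.

*The parameter.* Homogeneity of $g$ gives $g_{aa}[\dot a,a]=0$ and $g_{aY}[a,\dot Y]=g_Y[\dot Y]$. Using (3.7) with $\tilde a=a$, we find

$$B_0'=\kappa\langle A,\dot X\rangle-\sigma\dot\tau-h_Y[\dot Y]=2\Big(\mathrm{tr}(A^{-1}\dot A)+\frac{\dot\sigma}\sigma\Big)-6\,\mathrm{tr}(Y^{-1}\dot Y).$$

Therefore

$$|B_0'|\le2\sqrt{n+1}\,x+6\sqrt n\,y\le\sqrt{8n+2}\,R\le\sqrt{(8n+2)B_0''}.$$

Adding $-\log\det X$ preserves self-concordance and increases the parameter by $n$. □

**Remark 3.7.** To evaluate $B$, one diagonalizes $Y$ and $Z$ and solves the monotone scalar equations (3.6). The gradient is $(\kappa A-X^{-1},-h_Y,-\sigma)$, and the Hessian is given by (3.7) and (3.8). After the congruence by $Y^{r/2}$, and in the eigenbasis of $Z$, the operator $h_{AA}$ acts by entrywise multiplication. So (3.7) is solved for $\dot a$ with one scalar Schur complement, in $\mathcal O(n^3)$ further operations.

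**Remark 3.8.** Take $f(z)=\coth\sqrt z$ and $Y=S/\mu$. Theorem 3.6 gives a $(9n+2)$-barrier in $(X,S,\tau)$ for the constraint $\mathrm{tr}\coth V<\tau$. The growth term $\mathrm{tr}\,V^2=\langle X,S\rangle/\mu$ is affine on the primal-dual feasible set of an SDP. Hence, for fixed $\mu$, each nonempty neighborhood $\{\mathrm{tr}\,\psi(V)<\tau\}$ of [19] is convex and has a $(9n+2)$-barrier.

## 4 Barriers for the Whole Family

### 4.1 Splitting by Exponential Convexity

For $\beta\in[0,1]$ and $0\le r\le1-\beta$, let $\mathcal C(\beta,r)$ consist of the triples $(X,Y,\tau)$ with $X,Y\succ0$ and

$$\beta\,\mathrm{tr}(XY^{-r})^{1/\beta}<\tau\quad\text{if }\beta>0,\qquad\qquad X\prec Y^r,\ \ \tau>0\quad\text{if }\beta=0 .$$

**Lemma 4.1.** *Each set $\mathcal C(\beta,r)$ has a $(9n+2)$-representation with at most one auxiliary matrix.*

*Proof.* For $0<\beta\le\frac12$, apply Theorem 3.6 with $\alpha=1/\beta$. For $\beta=1$, use Proposition 2.7(i) with $\alpha=1$. For $\beta=0$, add $-\log\det X-\log\tau$ to the barrier of Proposition 2.7(ii).

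Let $\frac12<\beta<1$. The function $t^{1-\beta}$ is operator monotone. So, for $X,Y\succ0$, membership is equivalent to the existence of $W$ with

$$0\prec W\prec Y^{r/(1-\beta)},\qquad\beta\,Q_{1/\beta}(X,W)<\tau .$$

Proposition 2.7(i) and (ii) give a barrier with parameter $4n+1$, and the fibres are bounded. □

Let $r_1,r_2\in[0,1]$ and $0<1/s\le2-r_1-r_2$. For an arbitrary $n\times n$ matrix $Z$ and $Y_1,Y_2\succ0$, put

$$\Lambda(Z,Y_1,Y_2)=\big\|Y_1^{-r_1/2}ZY_2^{-r_2/2}\big\|_{2s}^{2s}.$$

Joint convexity of such functions was proved in [22]. Choose $\beta_i\in[0,1-r_i]$ with $\beta_1+\beta_2=1/s$. When $\beta_1=\beta_2$, the inequality in the next proof is the exponential convexity inequality [19, Proposition 3.4], written for the function $t^{2s}$.

**Lemma 4.2.** *We have $\Lambda(Z,Y_1,Y_2)<s\tau$ if and only if there are $X_1,X_2,\tau_1,\tau_2$ such that*

$$\begin{pmatrix}X_1&Z\\Z^*&X_2\end{pmatrix}\succ0,\qquad(X_i,Y_i,\tau_i)\in\mathcal C(\beta_i,r_i)\ \ (i=1,2),\qquad\tau_1+\tau_2=\tau. \tag{4.1}$$

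*Proof.* Congruence by $\mathrm{diag}(Y_1^{-r_1/2},Y_2^{-r_2/2})$ reduces the claim to the case $Y_1=Y_2=I$.

Suppose that (4.1) holds. Then $Z=X_1^{1/2}UX_2^{1/2}$ with $\|U\|_\infty<1$. Hölder's inequality and the weighted arithmetic-geometric mean inequality give

$$\|Z\|_{2s}^{2s}\le\prod_{\beta_i>0}\big(\mathrm{tr}X_i^{1/\beta_i}\big)^{s\beta_i}\le s\sum_{\beta_i>0}\beta_i\,\mathrm{tr}X_i^{1/\beta_i}<s\tau .$$

A factor with $\beta_i=0$ may be omitted, because then $X_i\prec I$.

Conversely, suppose that $\|Z\|_{2s}^{2s}<s\tau$. If $\beta_1,\beta_2>0$, take

$$X_1=(ZZ^*)^{s\beta_1}+\eta I,\qquad X_2=(Z^*Z)^{s\beta_2}+\eta I .$$

If $\beta_1=0$, take $X_1=(1-\eta)I$ and $X_2=(1-\eta)^{-1}Z^*Z+\eta I$. The case $\beta_2=0$ is symmetric. The singular value decomposition of $Z$ shows that the block matrix is positive definite for $0<\eta<1$. As $\eta\to0$, the sum $\sum_{\beta_i>0}\beta_i\,\mathrm{tr}X_i^{1/\beta_i}$ tends to $\|Z\|_{2s}^{2s}/s<\tau$. So suitable $\tau_1,\tau_2$ exist for small $\eta$. □

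**Theorem 4.3.** *Let $r_1,r_2\in[0,1]$ and $0<1/s\le2-r_1-r_2$. Then the strict epigraph of $\Lambda$ has a $(20n+4)$-representation with at most four auxiliary matrices and one auxiliary scalar.*

*Proof.* In (4.1), substitute $\tau_2=\tau-\tau_1$. Add the two barriers of Lemma 4.1 to $-\log\det$ of the block matrix. The parameter is $2(9n+2)+2n$. The fibres are bounded, because $0<\tau_i<\tau$ and this bounds $X_i$ for fixed $Y_i$. □

### 4.2 The Functions $T_{p,q,s}$

**Theorem 4.4.** *Let $K$ be invertible and $s>0$. Let $\mathcal E$ be the strict hypograph of $T_{p,q,s}$ over $X,Y\succ0$ in range* (I)*, or its strict epigraph in range* (II) *or* (III)*.*

(i) *The set $\mathcal E$ has a $\nu$-representation with $\nu=2n+1$, $13n+2$ and $20n+4$ in the three ranges, respectively. It uses at most four auxiliary matrices and one scalar. Its barrier is a sum of log-determinants and of the barriers in Theorem 3.6 and Proposition 2.7, composed with affine maps.*

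(ii) *The set $\mathcal E$ itself has a barrier with the same parameter.*

(iii) *Every barrier for $\mathcal E$ has parameter at least $n$.*

*Proof.* For (i), range (I) is Proposition 2.7(iii).

In range (II), monotonicity of eigenvalues shows that $T_{p,q,s}(X,Y)<\tau$ if and only if there are $W_1,W_2$ with

$$0\prec W_1\prec X^{-p},\qquad0\prec W_2\prec Y^{-q},\qquad\mathrm{tr}\big(K^{-1}W_1(K^{-1})^*\,W_2\big)^{-s}<\tau .$$

Use Proposition 2.7(ii) twice, and Theorem 3.6 with $f(z)=z^{-s}$. The parameter is $4n+(9n+2)$.

In range (III), put $r_1=2-p$ and $r_2=-q$. Then $2-r_1-r_2=p+q\ge1/s$, and

$$T_{p,q,s}(X,Y)=\|X^{p/2}KY^{q/2}\|_{2s}^{2s}=\Lambda(XK,X,Y).$$

The arguments of $\Lambda$ are linear in $(X,Y)$, so Theorem 4.3 applies.

Item (ii) follows from Lemma 2.6.

For (iii), we use [15, Theorem 4.3.1]. Suppose that $d_1,\dots,d_k$ are recession directions of an open convex set containing $w$ and $w-t\sum_id_i$, where $t>0$, and that no $w-d_i$ belongs to the set. The theorem states that every barrier for the set then has parameter at least $kt$.

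Fix $\eta\in(0,1)$ and consider the slice $\{Y:(I,Y,\tau)\in\mathcal E\}$. In range (I), take $\tau=-1$, so that the slice is $\mathbb H^n_{++}$. In the other ranges, $T_{p,q,s}$ is nonincreasing in $Y$, and we take $\tau>T_{p,q,s}(I,\eta I)$. In all cases the slice contains $\eta I$ and recedes along the matrices $d_i=e_ie_i^T$. With $w=I$ we obtain $\nu\ge n(1-\eta)$. Now let $\eta\to0$. □

## 5 The Algorithm and Its Complexity

Consider minimizing $\langle c,w\rangle$ over a nonempty bounded set given by finitely many constraints. Each constraint requires an affine image of $w$ to lie in $\mathbb H^{n_j}_{++}$, or in one of the sets of Theorems 3.6, 4.3 and 4.4 with matrix size $n_j$. Put $N=\sum_jn_j$.

We adjoin the auxiliary variables to $w$. By Lemma 2.6 the feasible set remains bounded. The sum $F$ of the barriers has parameter $\nu=24N$. Define

$$\delta(w,\mu)=\big\|\nabla^2F(w)^{-1/2}\big(c/\mu+\nabla F(w)\big)\big\|.$$

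**Algorithm 1.** The classical short-step method, applied to $F$

> **Input:** an accuracy $\varepsilon\in(0,1)$; $\theta=1/(9\sqrt\nu)$; $\mu=1$; a feasible $w$ with $\delta(w,1)\le\frac19$.
>
> **while** $2\nu\mu>\varepsilon$ **do**
>
> $\qquad\mu:=(1-\theta)\mu$;
>
> $\qquad w:=w-\nabla^2F(w)^{-1}\big(c/\mu+\nabla F(w)\big)$;
>
> **end while**

The bounds below count Newton steps, with the barrier derivatives evaluated exactly.

**Theorem 5.1.** *Algorithm 1 returns a feasible $\varepsilon$-optimal point after at most $\lceil9\sqrt\nu\log\frac{2\nu}\varepsilon\rceil=\mathcal O(\sqrt N\log\frac N\varepsilon)$ iterations. The constant does not depend on the exponents in the constraints.*

*Proof.* If $\delta\le\frac19$, then after the update of $\mu$ we have $\delta\le(\frac19+\theta\sqrt\nu)/(1-\theta)\le\frac14$. A Newton step is then feasible and reduces $\delta$ to at most $(\delta/(1-\delta))^2\le\frac19$. At such a point the optimality gap is at most $\mu\big(\nu+\frac{\delta(\delta+\sqrt\nu)}{1-\delta}\big)\le2\nu\mu$. Both standard estimates are in [15, Chapter 4]. The count follows from $(1-\theta)^k\le e^{-k\theta}$. □

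The following application needs no centered starting point. Let $\rho\succ0$ have trace one on $\mathbb C^{d_1}\otimes\mathbb C^{d_2}$, and let $n=d_1d_2$. Its sandwiched conditional entropy is

$$H_\alpha=-\inf\Big\{\tfrac1{\alpha-1}\log Q_\alpha(\rho,I\otimes Y):\ Y\succ0,\ \mathrm{tr}\,Y=1\Big\}.$$

**Corollary 5.2.** *For $\alpha\ge2$ and $0<\varepsilon\le\frac12$, the entropy $H_\alpha$ can be computed within $\varepsilon$ by $\mathcal O(\sqrt n\log\frac n\varepsilon)$ Newton steps. The constant is independent of $\alpha$ and $\rho$.*

*Proof.* By homogeneity, $e^{-H_\alpha}=\inf\{\mathrm{tr}\,Y:\ Y\succ0,\ Q_\alpha(\rho,I\otimes Y)<1\}$. Every $Y\succ I$ is feasible, so we may add the constraint $\mathrm{tr}\,Y<3d_2$. The resulting set has a $(9n+3)$-barrier. In operator norm it contains the open unit ball about $2I$, and it lies in the ball of radius $3d_2$ about the same point.

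For concentric inner and outer balls with ratio of radii $L$, the two-phase barrier method [18, Section 2.4] can be started at the center. It reduces the gap to a fraction $\varepsilon'$ of the range of the objective in $\mathcal O(\sqrt\nu\log\frac{\nu L}{\varepsilon'})$ steps. Here that range is at most $3d_2$. Hölder's inequality gives

$$1=\mathrm{tr}\,\rho\le Q_\alpha(\rho,I\otimes Y)^{1/\alpha}(d_1\mathrm{tr}\,Y)^{1-1/\alpha},$$

so the infimum is at least $1/d_1$. Taking $\varepsilon'=\varepsilon/(3n)$ gives relative error at most $\varepsilon$ in $e^{-H_\alpha}$, and hence error at most $\varepsilon$ in $H_\alpha$. □

## 6 Comparison with the Logarithmic Barrier

The barriers used in [8, 12] for the convex members of this family have the form

$$F_{\log}=-c_0\log\big(\tau-T_{p,q,s}(X,Y)\big)-c_1\log\det X-c_2\log\det Y,\qquad c_0,c_1,c_2>0,$$

with unit weights. No choice of weights gives Theorem 4.4.

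**Proposition 6.1.** *Let $K=I$.*

(i) *If $T_{p,q,s}=Q_\alpha$ with $\alpha\ge4$, and $F_{\log}$ is self-concordant, then $c_1\ge(\alpha-4)^2/32$.*

(ii) *Let $n\ge2$, and let $(p,q,s)$ be in range* (III) *with $p>1$, $q<0$ and $s\ne1$. Then $F_{\log}$ is not self-concordant for any weights.*

*Proof.* Fix $Y$ and put $\varphi(t)=T_{p,q,s}(X+t\dot X,Y)$. For $b>0$, let $\tau$ move along the line $\varphi(0)+t\varphi'(0)+b$. With $E=X^{-1/2}\dot XX^{-1/2}$, we have at $t=0$

$$F_{\log}''=\frac{c_0\varphi''}b+c_1\mathrm{tr}E^2,\qquad F_{\log}'''=\frac{c_0\varphi'''}b-2c_1\mathrm{tr}E^3. \tag{6.1}$$

For (i), take $X=Y=I$, $\dot X=e_1e_1^T$ and $b=c_0\varphi''(0)/c_1$. Then $F_{\log}''=2c_1$ and $F_{\log}'''=(\alpha-4)c_1$, and the claim follows.

For (ii), suppose that $F_{\log}$ is self-concordant, and let $b\downarrow\varphi''(0)$ in (6.1). This gives $|\varphi'''(0)|\le L\varphi''(0)$ whenever $X\pm\dot X\succeq0$, where $L$ depends only on $n,c_0,c_1$.

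For such a line, $X+t\dot X\pm\frac12\dot X\succeq0$ when $|t|\le\frac12$. So $|\varphi'''|\le2L\varphi''$ on that interval. The quotient

$$\Delta(t)=\frac{\varphi(t)+\varphi(-t)-2\varphi(0)}{t^2}$$

is an average of $\varphi''$. Hence

$$\Delta(t)\le e^{2L}\Delta(t'),\qquad t,t'\in(0,\tfrac12]. \tag{6.2}$$

This inequality is preserved by positive multiples and pointwise limits of $\varphi$. Now take

$$X+t\dot X=\begin{pmatrix}1&t\sqrt\eta\\t\sqrt\eta&\eta\end{pmatrix}\oplus I_{n-2},$$

and let $Y^q\to e_2e_2^T$. Then $\varphi(t)$ tends to $\big(e_2^T(X+t\dot X)^pe_2\big)^s$.

As $\eta\to0$, the $2\times2$ block has eigenvalues $1+\mathcal O(\eta)$ and $\mathcal O(\eta)$. The squared second coordinate of its leading unit eigenvector is $\eta t^2+\mathcal O(\eta^2)$. Since $p>1$,

$$e_2^T(X+t\dot X)^pe_2=\eta t^2+o(\eta).$$

After division by $\eta^s$, we conclude that (6.2) holds for $\varphi(t)=|t|^{2s}$. In that case $\Delta(t)=2t^{2s-2}$, which forces $s=1$. □

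## 7 Conclusions and Future Works

The Legendre transform of a kernel proximity gives a $(9n+2)$-barrier for the sandwiched Rényi function of every order $\alpha\ge2$. A weighted exponential convexity inequality extends it to all of range (III). Together with the other two ranges, this gives $\mathcal O(\sqrt n\log\frac n\varepsilon)$ path-following methods for the whole family, uniformly in the exponents. In the cases of Proposition 6.1(ii), the logarithmic barrier fails for every choice of weights.

Three questions remain. The first is the exact optimal parameter, which we have located only between $n$ and $20n+4$. The second is whether all of range (III) has an explicit barrier without auxiliary matrices. The third is the practical performance of (1.1) in a conic solver, which we have not tested.
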